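# Fast Rates for Active Learning in Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When several objectives compete and every evaluation is costly and noisy, one would like to approximate the Pareto frontier from few evaluations. For $n$ objectives drawn from Gaussian processes, Zuluaga et al. (2013) bounded the cost of reaching hypervolume error $\eta$ by an information gain times $\eta^{-2}$. Later analyses keep this exponent. We prove, for every kernel and every finite design space, a bound that is the minimum of theirs and a term proportional to $\eta^{-1}$ times a squared condition number. The returned set is also no larger than the smallest set with error $\eta/2$. On dense design spaces in $[0,1]^d$ and at fixed confidence, we obtain cost $\tilde O(\eta^{-1})$ for the squared exponential kernel and $\tilde O(\eta^{-(2\nu+n-1)/(2\nu-2)})$ for Matérn kernels with $\nu>2$. The earlier bounds are $\tilde O(\eta^{-2})$ and $\tilde O(\eta^{-2-d/\nu})$. For $d\ge n$ we prove that both new exponents are optimal.

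## 1. Introduction

An engineer who trades chip area against throughput needs a short list of designs that represents the best available compromises. Measuring one design may take hours, so the list must be produced from few measurements. Its quality is usually judged by the *hypervolume error*: the volume of objective space that is dominated by some design but by none on the list.

Zuluaga et al. (2013) introduced Pareto Active Learning (PAL) for this task, with Gaussian process (GP) priors on the objectives. By their main theorem, PAL reaches error $\eta$ once $T/\gamma_T$ is of order $\eta^{-2}$, up to logarithms. Here $T$ is the number of evaluations and $\gamma_T$ is the maximum information gain. The proof estimates every relevant objective value to accuracy proportional to $\eta$.

We show that this accuracy is usually unnecessary. An estimation error costs hypervolume only if it reverses a comparison between designs, and under a Gaussian prior such reversals are rare or cheap. It suffices to estimate *differences* between designs to *relative* accuracy of order $\sqrt\eta$. This holds for every kernel and needs no assumption on the shape of the frontier.

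### 1.1. Related Work

**Pareto active learning.** PAL was followed by $\epsilon$-PAL (Zuluaga et al., 2016), a version with adaptive discretization (Nika et al., 2025), and a version for ordering cones (Korkmaz et al., 2024). Their information-gain bounds all require $T/\gamma_T\gtrsim\epsilon^{-2}$ for accuracy $\epsilon$, which gives hypervolume error $O(\epsilon)$. The dimension-based bound of Nika et al. also has exponent at least 2. With the estimates of $\gamma_T$ in Srinivas et al. (2010) and Vakili et al. (2021), one gets $\tilde O(\eta^{-2})$ evaluations for the squared exponential kernel and $\tilde O(\eta^{-2-d/\nu})$ for Matérn kernels. These methods certify each returned design as $\epsilon$-optimal. We control the hypervolume error and the number of returned designs instead.

**Hypervolume optimization.** Golovin & Zhang (2020) analyze hypervolume regret through scalarization, with square-root rates. Wang et al. (2026) optimize the hypervolume of a set of prescribed size from noise-free evaluations. Both analyses are linear in the estimation error.

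**Fast rates in other models.** Polyak & Tsybakov (1990) obtained fast rates for one smooth, strongly concave objective, where the loss is quadratic in the gradient error. Our Matérn exponent formally reduces to theirs at $n=1$. Komiyama et al. (2021) proved Bayesian simple regret $\Theta(1/T)$ for a fixed finite set of arms, and Auer et al. (2016) gave gap-dependent bounds for Pareto identification. Beating $\eta^{-2}$ on one fixed finite set is therefore not surprising. Our kernel-specific bounds hold uniformly in the number of designs.

**Gaussian maxima.** The stability of near-maximizers of a single GP has been studied by Block & Shetty (2025) and, with sharp bounds in the canonical metric, by Ota (2026). Lemma 10 is a statement of this kind, and we claim no novelty for it. Other borrowed techniques are credited where they are used.

### 1.2. Main Contributions

- A bound for arbitrary kernels and design spaces that adds an $\eta^{-1}$ regime and a size guarantee to the theorem of Zuluaga et al. (Theorem 1). It rests on a second-order stability property of the hypervolume that holds for all subsets simultaneously.
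- The exponent $1$ for the squared exponential kernel (Corollary 2), and an exponent that stops growing with $d$ for Matérn kernels with $\nu>2$ (Theorem 3).
- Lower bounds, valid for all adaptive algorithms, that match both exponents (Theorem 4).

## 2. Background and Problem Statement

We maximize $n\ge2$ objectives $\mathbf f=(f_1,\dots,f_n)$ over a finite set $E\subset\mathbb R^d$. We write $\preceq$ for the componentwise order and $\mathbf 1$ for the all-ones vector. A design $x$ is *Pareto-optimal* if $\mathbf f(x)$ is maximal in $\mathbf f(E)$.

**Prediction quality.** For a vector-valued function $\mathbf u$ and a set $S$ of designs, let
$$V(\mathbf u;S)=\operatorname{vol}\{\mathbf y:\ 0\preceq \mathbf y\preceq\mathbf u(x)\text{ for some }x\in S\},\qquad L(\mathbf u;S)=V(\mathbf u;E)-V(\mathbf u;S).$$
The hypervolume error of a prediction $\hat P$ is $L(\mathbf f;\hat P)$.

**Problem statement.** As Zuluaga et al. point out, $\hat P=E$ has error zero. Their theorem does not restrict the size of $\hat P$, but ours does. Let $M(\eta)=\min\{|S|:S\subseteq E,\ L(\mathbf f;S)\le\eta\}$. We call $\hat P$ **$\eta$-accurate** if
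$$L(\mathbf f;\hat P)\le\eta\qquad\text{and}\qquad|\hat P|\le M(\eta/2).$$
Such a set is never larger than the true Pareto set. The goal is to return one with probability at least $1-\delta$.

**Gaussian processes.** The $f_i$ are independent GPs with known means $\mu_{0,i}\ge0$ and kernels satisfying $k_i(x,x)\le1$. This covers centered objectives and objectives shifted upward. Evaluating $x$ returns $\mathbf f(x)$ plus independent $N(0,\sigma^2I)$ noise, with $\sigma>0$. After $t$ evaluations, $f_i$ has posterior mean $\mu_{t,i}$ and variance $\sigma_{t,i}^2$. The norm of the reproducing kernel Hilbert space (RKHS) of $k_i$ is $\|\cdot\|_{k_i}$.

We adjoin a dummy design $o$ at which all functions equal $0$, and put $S_o=S\cup\{o\}$. For $x,x'\in E_o$, let $D_i(x,x')$ and $D_{t,i}(x,x')$ be the prior and posterior standard deviations of $f_i(x)-f_i(x')$.

## 3. Increment-Based PAL Algorithm

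**Modeling.** The algorithm tracks two measures of uncertainty:
$$v_t=\max_{x\in E}\sum_{i}\sigma_{t,i}^2(x),\qquad \rho_t=\min\{\rho\ge0:\ D_{t,i}^2\le\rho D_i^2\text{ on }E_o\times E_o\text{ for all }i\}.$$
The first is the kind used by PAL. The second is the largest fraction of the prior variance of an increment that remains unexplained.

**Stopping criteria.** Put $\beta=2\log(3n|E|/\delta)$ and $a=\max_{i,x}\mu_{0,i}(x)+\sqrt\beta$. Let $B$ be any number with $B\ge\max\{\mathbb E V(\mathbf f;E),\eta\}$. The thresholds are
$$\rho^*=\frac{\delta\eta}{88n^2B},\qquad v^*=\frac{\eta^2}{64n^2a^{2n-2}\beta}.\tag{1}$$

> **Algorithm 1.** Start with $t=0$.
> 1. While $\rho_t>\rho^*$ and $v_t>v^*$: evaluate a maximizer of $\sum_i\sigma^2_{t,i}(x)$, breaking ties in a fixed order, and increase $t$.
> 2. Return a smallest set $\hat P\subseteq E$ with $L(\boldsymbol\mu_t;\hat P)\le3\eta/4$.

Posterior variances do not depend on the observed values. The evaluation points and the stopping time are therefore deterministic. Section 4.4 adds data-dependent discarding for Matérn kernels.

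## 4. Theoretical Analysis

Let $\gamma_T$ be the largest mutual information between $\mathbf f$ and evaluations at $T$ fixed points of $E$, with repetitions allowed. We also need a condition number. For $\tau\ge0$, let $\Lambda(\tau)$ be the least $\Lambda\ge0$ such that
$$|\varphi(x)-\varphi(x')|\le\Big(\Lambda\max_E|\varphi|+\tau\|\varphi\|_{k_i}\Big)D_i(x,x')\tag{2}$$
for all $i$, all $\varphi$ in the RKHS of $k_i$, and all $x,x'\in E_o$. We always have $\Lambda(\tau)\le2/\Delta$, where $\Delta$ is the smallest nonzero value of the $D_i$. For smooth kernels it can be far smaller.

**Theorem 1.** *Let $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\eta$-accurate set. It makes at most $T$ evaluations, where $T$ is the smallest positive integer with*
$$T\ \ge\ C_1\gamma_T\,\min\left\{\frac{352\,n^2B\Lambda^2}{\delta\,\eta},\ \frac{64\,n^2a^{2n-2}\beta}{\eta^2}\right\}.\tag{3}$$
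*Here $C_1=2/\log(1+\sigma^{-2})$ and $\Lambda=\Lambda(\sqrt{\rho^*}/2)$.*

For centered priors of unit variance, the second term recovers the bound of Zuluaga et al. up to a factor depending only on $n$. The first term is new. Its polynomial dependence on $1/\delta$ cannot be avoided in general (Proposition 5).

The next two subsections outline the proof. All proofs are given in full in the appendix.

### 4.1. From Values to Increments

The standard information-gain argument gives $v_T\le C_1\gamma_T/T$. Applying (2) to a posterior covariance function then gives $\sqrt{\rho_T}\le\Lambda(\tau)\sqrt{v_T}+\tau$ (Lemma 6). These two inequalities bound the stopping time.

### 4.2. From Increments to Hypervolume Error

Suppose $\rho_T\le\rho^*$. Lemmas 8 and 9 construct one random variable $Z\ge0$ with $\mathbb EZ\le11n^2B\rho_T$ such that, for every $S\subseteq E$,
$$\tfrac78L(\mathbf f;S)\le L(\boldsymbol\mu_T;S)+Z,\qquad\tfrac78L(\boldsymbol\mu_T;S)\le L(\mathbf f;S)+Z.\tag{4}$$
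The gain arises because $\rho_T$ is a ratio of variances, whereas earlier bounds involve a standard deviation. For one objective, (4) follows from convexity and Gaussian comparison. For several objectives, we write the hypervolume as an integral of maxima of one objective over sets determined by the others, and replace the objectives one at a time.

### 4.3. Bounds for the Squared Exponential Kernel

For the kernel-specific results, let $E\subset\Omega=[0,1]^d$ have fill distance $\zeta=\max_{x\in\Omega}\operatorname{dist}(x,E)$. The objectives have constant nonnegative means and a common kernel of unit variance. We assume $\eta\le1$ and take $B=\max\{1,\prod_i\mathbb E\sup_\Omega f_i^+\}$, which does not depend on $E$. Constants $c,C>0$ may change from line to line. They depend on $n,d,\sigma$ and the prior, but never on $E$ or $\eta$.

**Corollary 2.** *Let $k(x,x')=\exp(-|x-x'|^2/l^2)$ and $\xi=\log(e/(\delta\eta))$. Suppose that $\zeta\le c/\xi^2$, or that $E=\{0,1/N,\dots,1\}^d$ for some $N\ge1$. Then Algorithm 1 makes at most $C\xi^{d+5}/(\delta\eta)$ evaluations.*

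### 4.4. Bounds for Matérn Kernels

The Matérn kernel of smoothness $\nu$ has spectral density proportional to $(l^{-2}+|\omega|^2)^{-\nu-d/2}$. Here it pays to concentrate evaluations near the Pareto set. We combine the discarding of PAL with refinement of cells, as in Nika et al. (2025), and with local polynomial estimates, as in Shekhar & Javidi (2020).

Divide $\Omega$ into cubic cells of side $h_j=2^{-j}$. Appendix B constructs a local estimate $\mathbf g^j(x)=\sum_zw_z(x)\bar{\mathbf y}_z$. It uses $O(1)$ nodes $z\in E$ per cell, and $\bar{\mathbf y}_z$ averages $\lceil h_j^{-2\nu}\rceil$ fresh evaluations at $z$. Let $R=C_0\sqrt{\log(1/\eta)}$, and let $J$ be the first level with $Rh_J^{\nu-1}\le c_0\sqrt{\delta\eta}$. The constants $C_0$ and $c_0$ are fixed in the proof.

> **Algorithm 2.** Start with $U_0=E$.
> 1. For $j=1,\dots,J$: evaluate the nodes needed to compute $\mathbf g^j$ on $U_{j-1}$. Obtain $U_j$ by discarding each $x\in U_{j-1}$ for which some $x'\in U_{j-1}$ has $g^j_i(x')>g^j_i(x)+4Rh_j^\nu$ for all $i$.
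> 2. Return a smallest $\hat P\subseteq U_J$ with $V(\mathbf g^J;U_J)-V(\mathbf g^J;\hat P)\le3\eta/4$.

**Theorem 3.** *Fix $\nu>2$ and $\delta\in(0,1)$, and put*
$$m=\min\{n-1,d\},\qquad\kappa=\frac{2\nu+m}{2\nu-2}.$$
*For all sufficiently small $\eta$ and every finite $E\subset\Omega$ with $\zeta\le\eta$, the following holds with probability at least $1-\delta$. Algorithm 2 returns an $\eta$-accurate set after $O(\eta^{-\kappa}\log^{\kappa+d/2}(1/\eta))$ evaluations. The implied constant does not depend on $E$.*

We always have $\kappa<2+d/\nu$. For two objectives, $\nu=5/2$ and $d=11$, the exponent falls from $6.4$ to $2$.

### 4.5. Lower Bounds

**Theorem 4.** *Let $d\ge n$. Put $\kappa=1$ for the squared exponential kernel, and $\kappa=(2\nu+n-1)/(2\nu-2)$ for a Matérn kernel with $\nu>2$. There are $c,\delta_0>0$ such that the following holds for all sufficiently small $\eta$ and every finite $E\subset\Omega$ with $\zeta\le\eta$. Any adaptive, possibly randomized algorithm making at most $c\eta^{-\kappa}$ evaluations fails to return an $\eta$-accurate set with probability at least $\delta_0$.*

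*This remains true if the size requirement is replaced by $|\hat P|\le K\eta^{-(n-1)}$ for a fixed $K$. In that case $c$ and the range of $\eta$ depend on $K$.*

**Proposition 5.** *Let $E=\{x,x'\}$, with centered priors of unit variance and $D_i(x,x')=\Delta\le1$ for all $i$. There is $c=c(n,\sigma)>0$ such that, for $\delta\le c$ and $\eta\le c\Delta$, any algorithm that is $\eta$-accurate with probability $1-\delta$ needs a budget of at least $c\min\{\eta^{-2},(\delta\Delta)^{-2}\}$ evaluations.*

Taking $\Delta=1$ and $\delta=\eta$ shows that the factor $1/\delta$ in (3) cannot be replaced by a smaller power. Taking $\Delta$ proportional to $\eta$ shows that Theorem 1 needs a condition number, and that Corollary 2 needs some assumption on $E$.

## 5. Computational Remarks

Our bounds count evaluations only. Given the posterior covariances, computing $\rho_t$ takes $O(n|E|^2)$ operations. The final step of both algorithms is hypervolume subset selection, which takes polynomial time for $n=2$ and is NP-hard for $n\ge3$ (Bringmann et al., 2017). The error guarantee holds for every set that meets the threshold $3\eta/4$, so a heuristic selection affects only the size guarantee. We have not optimized constants and report no experiments.

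## 6. Conclusions

Under a Gaussian prior, the hypervolume lost to estimation is of second order in the relative error of the increments. This yields a sample bound with an $\eta^{-1}$ regime and a nearly minimal output. On dense design spaces with $d\ge n$, and for small fixed $\delta$, it determines the sample complexity up to logarithmic factors for the squared exponential kernel and for Matérn kernels with $\nu>2$. We do not determine the optimal rates for $\nu\le2$ or $d<n$, or the optimal dependence on $\delta$ for dense design spaces.

## A. Proofs of Theorem 1 and Corollary 2

**Lemma 6.** *Under the sampling rule of Algorithm 1, $v_T\le C_1\gamma_T/T$ and $\sqrt{\rho_T}\le\Lambda(\tau)\sqrt{v_T}+\tau$.*

*Proof.* By Lemma 5.3 of Srinivas et al. (2010), the information gained from $x_1,\dots,x_T$ is $\frac12\sum_{t,i}\log(1+\sigma^{-2}\sigma^2_{t-1,i}(x_t))$. For $s\in[0,1]$, concavity gives $s\le\frac{C_1}2\log(1+\sigma^{-2}s)$. Since $v_t$ is nonincreasing, $Tv_T\le\sum_{t=1}^Tv_{t-1}\le C_1\gamma_T$.

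Next let $e=f_i-\mu_{T,i}$, $X=e(x)-e(x')$ and $s=D_{T,i}(x,x')$. Define $\varphi(z)=\operatorname{Cov}(f_i(z),X)=\operatorname{Cov}(e(z),X)$. The first expression gives $\|\varphi\|_{k_i}\le s$. The second gives $\max_E|\varphi|\le s\sqrt{v_T}$ and $\varphi(x)-\varphi(x')=s^2$. Substitute these in (2). ∎

**Lemma 7.** *Let $a,\tau\ge0$ and $\mathbf u\preceq a\mathbf 1$ on $S$. Suppose that for each $x\in S$ with $\mathbf u(x)\succeq0$ there is $x'\in S'$ with $\mathbf u'(x')\succeq\mathbf u(x)-\tau\mathbf 1$. Then $V(\mathbf u;S)\le V(\mathbf u';S')+na^{n-1}\tau$.*

*Proof.* The part of the first region in which some coordinate is below $\tau$ has volume at most $na^{n-1}\tau$. Translation by $-\tau\mathbf 1$ maps the rest into the second region. ∎

Put $p=1/(8n)$. For $o\in A\subseteq E_o$, write $\operatorname{gap}_A(u,x)=\max_Au-u(x)$. Let $f$ be one objective, with its index dropped. We call a random function $g$ **$\rho$-close** to $f$ if for each such $A$ there is $Z_A\ge0$, a function of $(f,g)$, with
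$$\mathbb EZ_A\le\frac\rho p\,\mathbb E\max_Af$$
and, for all $x\in A$,
$$(1-p)\operatorname{gap}_A(f,x)\le\operatorname{gap}_A(g,x)+Z_A,\qquad(1-p)\operatorname{gap}_A(g,x)\le\operatorname{gap}_A(f,x)+Z_A.\tag{5}$$

**Lemma 8.** *For deterministic evaluation points, $\mu_{T,i}$ is $\rho_T$-close to $f_i$.*

*Proof.* We use the Sudakov–Fernique inequality: if Gaussian vectors $X,Y$ have equal means and $\operatorname{Var}(X_j-X_k)\le\operatorname{Var}(Y_j-Y_k)$ for all $j,k$, then $\mathbb E\max X\le\mathbb E\max Y$ (Adler & Taylor, 2007, Theorem 2.2.3; Chatterjee, 2005).

Write $g=\mu_{T,i}$, $e=f-g$, $\rho=\rho_T\le1$ and $W=\mathbb E\max_Af$. The Gaussian processes $g$ and $e$ are independent. Hence, for real $b$, the process $g+be$ has mean $\mu_0$ and increment variances $D^2+(b^2-1)D_T^2$.

We compare it with $\mu_0+s(f-\mu_0)$. Since $\mu_0\ge0$, the latter is pointwise at most $sf$ when $s\ge1$, and at least $sf$ when $0\le s\le1$. Taking $s^2=1+(b^2-1)\rho$ gives
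$$\mathbb E\max_A(g+be)\le\big(1+\tfrac12(b^2-1)\rho\big)W\qquad(|b|\ge1).\tag{6}$$
Taking $b=0$, with $s^2=1-\rho$ and with $s=1$, gives
$$(1-\rho)W\le\mathbb E\max_Ag\le W.\tag{7}$$

For any functions with $w=(1-p)u+pu'$, the inequality $u'(x)\le\max_Au'$ implies
$$(1-p)\operatorname{gap}_A(u,x)\le\operatorname{gap}_A(w,x)+\Big[(1-p)\max_Au+p\max_Au'-\max_Aw\Big].$$
The bracket is nonnegative and does not depend on $x$. Apply this to the two identities
$$f=(1-p)g+p\,(g+e/p),\qquad g=(1-p)f+p\,\big(g+(1-1/p)e\big).$$
By (6) and (7), the first bracket has mean at most $\frac p2(p^{-2}-1)\rho W\le\rho W/(2p)$. The second has mean at most $\frac p2(p^{-2}-2p^{-1})\rho W+\rho W=\rho W/(2p)$. Let $Z_A$ be their sum. ∎

**Lemma 9.** *Suppose that the pairs $(f_i,g_i)$ are independent and that each $g_i$ is $\rho$-close to $f_i$, with $\rho\le\rho^*$. Then (4) holds with $\mathbf g$ in place of $\boldsymbol\mu_T$, for some $Z\ge0$ with $\mathbb EZ\le11n^2B\rho$. With probability at least $1-\delta$, every smallest set $\hat P$ with $L(\mathbf g;\hat P)\le3\eta/4$ is $\eta$-accurate.*

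*Proof.* Let $\mathbf u^j=(g_1,\dots,g_j,f_{j+1},\dots,f_n)$ for $0\le j\le n$. Fix $j\ge1$. For $y=(y_i)_{i\ne j}\in[0,\infty)^{n-1}$, put
$$A(y)=\{o\}\cup\{x\in E:\ u^j_i(x)\ge y_i\text{ for all }i\ne j\}.$$
For both $\mathbf u=\mathbf u^{j-1}$ and $\mathbf u=\mathbf u^j$, slicing along coordinate $j$ gives
$$V(\mathbf u;E)=\int\max_{A(y)}u_j\,dy,\qquad L(\mathbf u;S)=\int\min_{x\in A(y)\cap S_o}\operatorname{gap}_{A(y)}(u_j,x)\,dy.$$
Let $Z_j=\int Z_{A(y)}\,dy$, using the variables $Z_A$ of the pair $(f_j,g_j)$. Taking minima in (5) and integrating shows that, for all $S$,
$$(1-p)L(\mathbf u^{j-1};S)\le L(\mathbf u^j;S)+Z_j,\qquad(1-p)L(\mathbf u^j;S)\le L(\mathbf u^{j-1};S)+Z_j.\tag{8}$$
The sets $A(y)$ are independent of $(f_j,g_j)$. Therefore $\mathbb EZ_j\le(\rho/p)\,\mathbb EV(\mathbf u^{j-1};E)$.

Since $B\ge\eta$, we have $\rho\le p^2$. With $S=\emptyset$, (8) then gives $(1-p)\mathbb EV(\mathbf u^j;E)\le(1+p)\mathbb EV(\mathbf u^{j-1};E)$. By induction,
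$$\mathbb EV(\mathbf u^j;E)\le\Big(\frac{1+p}{1-p}\Big)^nB\le\tfrac87e^{1/8}B\le1.3B.$$
Thus $Z=\sum_jZ_j$ has $\mathbb EZ\le11n^2B\rho\le\delta\eta/8$. Chaining (8) and using $(1-p)^n\ge7/8$ proves (4).

By Markov's inequality, $Z\le\eta/8$ with probability at least $1-\delta$. In that case $L(\mathbf f;\hat P)\le\frac87(\frac34+\frac18)\eta=\eta$. Moreover, any $S$ with $L(\mathbf f;S)\le\eta/2$ has $L(\mathbf g;S)\le\frac57\eta<\frac34\eta$. Hence $|\hat P|\le M(\eta/2)$. ∎

**Proof of Theorem 1.** By Lemma 6, (3) implies $\rho_T\le\rho^*$ or $v_T\le v^*$. So the algorithm stops at a deterministic time $t\le T$. If $\rho_t\le\rho^*$, Lemmas 8 and 9 apply.

Otherwise $v_t\le v^*$. A standard normal variable exceeds $\sqrt\beta$ in absolute value with probability at most $e^{-\beta/2}$. So with probability at least $1-\delta$, for all $i$ and throughout $E$,
$$f_i\le a,\qquad\mu_{t,i}\le a,\qquad|f_i-\mu_{t,i}|\le\sqrt{\beta v^*}.$$
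Lemma 7 gives $|V(\mathbf f;S)-V(\boldsymbol\mu_t;S)|\le\eta/8$ for all $S$. Thus $|L(\mathbf f;S)-L(\boldsymbol\mu_t;S)|\le\eta/4$, which yields both parts of $\eta$-accuracy. ∎

**Proof of Corollary 2.** We show that $\Lambda\le C\xi^2$. The claim then follows from (3) and the bound $\gamma_T\le C\log^{d+1}(T+1)$ (Srinivas et al., 2010, Theorem 5).

Extend $\varphi$ to $\mathbb R^d$ with the same RKHS norm. The spectral measure is Gaussian, so its $2q$-th moments are at most $C^qq!$. By Cauchy–Schwarz, all directional derivatives of $\varphi$ of order $q$ are bounded by $C^q\sqrt{q!}\,\|\varphi\|_k$. The Taylor polynomial $Q$ of degree $q$ at the origin therefore satisfies
$$\sup_\Omega\big(|\varphi-Q|+|\nabla\varphi-\nabla Q|\big)\le Ce^{-q}\|\varphi\|_k.$$
Markov's inequality for polynomials, applied in each coordinate, gives $\sup_\Omega|\nabla Q|\le2\sqrt d\,q^2\sup_\Omega|Q|$. If $\zeta\le1/(4\sqrt d\,q^2)$, it follows that $\sup_\Omega|Q|\le2\max_E|Q|$. Consequently
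$$\sup_\Omega(|\varphi|+|\nabla\varphi|)\le Cq^2\Big(\max_E|\varphi|+e^{-q}\|\varphi\|_k\Big).$$
We have $D(x,o)=1$, and $D(x,x')\ge c|x-x'|$ on $\Omega$. Choosing $q=\lceil C\xi\rceil$ with $C$ large proves (2) with $\tau=\sqrt{\rho^*}/2$ and $\Lambda\le C\xi^2$.

A regular grid that violates the condition on $\zeta$ has $\Delta\ge c/\xi^2$. In that case $\Lambda\le2/\Delta\le C\xi^2$ as well. ∎

## B. Proof of Theorem 3

**Lemma 10.** *If $e=g-f$ always satisfies $|e(x)-e(x')|\le\varepsilon D(x,x')$ on $E_o$, then $g$ is $\pi\varepsilon^2$-close to $f$.*

*Proof.* Let $x^*$ maximize $f$ on $A$, with ties broken in a fixed order. Put
$$I=\max_{x\in A}\{(\varepsilon/p)D(x,x^*)-\operatorname{gap}_A(f,x)\}\ge0.$$
Let $f'$ be an independent copy of $f-\mu_0$, and let $s=(\varepsilon/p)\sqrt{\pi/2}$. For $x\in A$ and $X=f'(x)-f'(x^*)$,
$$\max_A(f+sf')\ge f(x^*)+sf'(x^*)+\big(sX-\operatorname{gap}_A(f,x)\big)1_{\{X>0\}}.$$
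Average over $f'$, using $\mathbb E_{f'}X^+=D(x,x^*)/\sqrt{2\pi}$, and then maximize over $x$. This gives $\mathbb E_{f'}\max_A(f+sf')\ge\max_Af+I/2$.

The process $f+sf'$ has the law of $\mu_0+\sqrt{1+s^2}(f-\mu_0)$, which is pointwise at most $\sqrt{1+s^2}f$. Hence $\mathbb EI\le s^2\,\mathbb E\max_Af$, and $Z_A=2pI$ satisfies the required bound on its mean.

By the definition of $I$, we have $|e(x)-e(x^*)|\le p\operatorname{gap}_A(f,x)+pI$. Therefore
$$(1-p)\operatorname{gap}_A(f,x)-pI\le g(x^*)-g(x)\le(1+p)\operatorname{gap}_A(f,x)+pI.$$
The left inequality, at a maximizer of $g$, shows that $0\le\max_Ag-g(x^*)\le pI$. Adding this to the display yields (5). ∎

**The estimates.** For $\nu>2$, Matérn sample paths are almost surely $C^2$ (Da Costa et al., 2023). Let $\|f\|_{C^2}$ be the largest of the suprema over $\Omega$ of $|f|$, $|\nabla f|$ and $\|\nabla^2f\|_{\rm op}$. In this appendix, constants other than $C_0$ and $c_0$ may also depend on $\delta$. Since $h_J^{\nu-1}\ge c\sqrt\eta/R$ and $\nu>2$, for small $\eta$ we have
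$$\zeta\le\eta\le h_J^2.\tag{9}$$

Let $q=\lceil\nu\rceil$. Fix a set of nodes in the unit cube on which interpolation by polynomials of degree at most $q$ is uniquely solvable. For each vertex of the grid of mesh $h=h_j$, place a scaled copy of this set in a cell containing the vertex, and move each node to a nearest point of $E$.

By (9), $\zeta/h\le h_J\to0$. So for small $\eta$, interpolation remains uniquely solvable, and the Lagrange polynomials have uniformly bounded coefficients in rescaled coordinates. Glue the interpolants using the multilinear hat functions of the vertices. The result is an operator $I_hu=\sum_zw_zu(z)$, in which nodes of different vertices are treated as distinct. It has three properties:

- It reproduces polynomials of degree at most $q$.
- On each cell, at most $C$ weights are nonzero, and their nodes lie within distance $Ch$.
- Each $w_z$ is continuous. On each cell it is a polynomial whose derivatives of order $s\le2$ are bounded by $Ch^{-s}$.

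These weights define $\mathbf g^j$. For the analysis we draw all averages $\bar{\mathbf y}_z$ in advance, including those that the algorithm never requests. Then $\mathbf g^j$ is defined on all of $\Omega$, and the families $(f_i,g_i^1,\dots,g_i^J)$ are independent across $i$.

**Lemma 11.** *Let $G_i$ be the event that $\|f_i\|_{C^2}\le R$ and that, for all $j\le J$, the error $g_i^j-f_i$ is bounded by $Rh_j^\nu$ and is $Rh_j^{\nu-1}$-Lipschitz on $\Omega$. If $C_0$ is large enough, then $\Pr(G_i)\to1$ as $\eta\to0$, uniformly in $E$.*

*Proof.* Fix $x$ in the interior of a cell. Let $\partial^s$ be the identity ($s=0$) or a partial derivative ($s=1$). For $u(x')=\exp(\mathrm i\,\omega\cdot x')$, subtracting the Taylor polynomial at $x$ of degree $0$ or $q$ gives
$$h^s|\partial^s(I_hu-u)(x)|\le C\min\{|h\omega|,|h\omega|^{q+1}\}.$$
The spectral density is at most $C|\omega|^{-2\nu-d}$. Since $1<\nu<q+1$, the square of the right side integrates against it to at most $Ch^{2\nu}$. The noise also contributes variance at most $Ch^{2\nu}$. So $h^s\partial^s(g_i^j-f_i)(x)$ is a centered Gaussian variable with variance at most $Ch^{2\nu}$.

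In each cell choose a net of interior points with spacing $ch^{\nu+2}$. By (9), all levels together have at most $\eta^{-C}$ nodes and net points. For large $C_0$, a union bound shows that the following hold with probability $1-o(1)$:

- At all net points, the error is at most $Rh^\nu/2$ and its gradient has norm at most $Rh^{\nu-1}/2$.
- All averaged noise variables are at most $R$ in absolute value.

Also $\Pr(\|f_i\|_{C^2}\le R)\to1$. On these events, the first two derivatives of the error are bounded by $CRh^{-2}$ in each cell. For small $c$, the bounds therefore extend from the nets to the cells at the cost of a factor 2. The error is continuous and $\Omega$ is convex, so the gradient bound gives the Lipschitz bound. ∎

The next lemma uses the row-distance argument of Sankar et al. (2006).

**Lemma 12.** *Let $X_1,\dots,X_n$ be independent Gaussian vectors in $\mathbb R^r$, where $r\ge n$, with arbitrary means and covariance matrices at least $s^2I$. Then*
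$$\Pr\big(\operatorname{dist}(0,\operatorname{conv}\{X_1,\dots,X_n\})\le\tau\big)\le n(n\tau/s)^{r-n+1}.$$

*Proof.* A convex combination has a weight of at least $1/n$. So on this event some $X_i$ lies within $n\tau$ of the span of the others. Condition on the others, and project $X_i$ onto a subspace of dimension $r-n+1$ orthogonal to their span. The projection has density at most $(\sqrt{2\pi}s)^{-(r-n+1)}$ and must lie in a cube of side $2n\tau$. Sum over $i$. ∎

**Proof of Theorem 3.** Let $G=\bigcap_iG_i$. For small $\eta$ it has probability at least $1-\delta/3$.

*Accuracy.* Put $\tilde g_i=g_i^J$ on $G_i$, and $\tilde g_i=f_i$ otherwise. The pairs $(f_i,\tilde g_i)$ are independent. Since $D(x,x')\ge c|x-x'|$ and $D(x,o)=1$, Lemma 10 applies with $\varepsilon$ a constant multiple of $c_0\sqrt{\delta\eta}$. Choose $c_0$ so that $\pi\varepsilon^2\le\rho^*/3$. By Lemma 9 with $\delta/3$ in place of $\delta$, with probability at least $1-\delta/3$ every smallest $S\subseteq E$ with $L(\tilde{\mathbf g};S)\le3\eta/4$ is $\eta$-accurate.

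On $G$, if $x'$ causes $x$ to be discarded at level $j$, then $f_i(x')>f_i(x)+2Rh_j^\nu$ for all $i$. Hence also $g_i^J(x')>g_i^J(x)$ for all $i$. No Pareto-optimal design of $\mathbf f$ or of $\mathbf g^J$ is therefore discarded.

It follows that $V(\mathbf g^J;U_J)=V(\mathbf g^J;E)$. Moreover, each element of any set can be replaced by an element of $U_J$ that weakly dominates it under $\mathbf g^J$. So on $G$ the output is one of the smallest sets $S$ above.

*Cost.* Work on $G$. Let $x\in U_j$ lie in a cell $Q$ of side $h=h_j$. No $x'\in\Omega$ satisfies
$$f_i(x')>f_i(x)+7Rh^2\quad\text{for all }i.\tag{10}$$
Otherwise, by (9), a nearest design to $x'$ would exceed $x$ by more than $6Rh^2\ge6Rh^\nu$ in every objective. So would some Pareto-optimal design, which lies in $U_{j-1}$ and would have caused $x$ to be discarded.

Call a coordinate *free* if $Q$ touches neither of the two corresponding faces of $\Omega$. Let $r$ be the number of free coordinates. Let $X_i\in\mathbb R^r$ consist of the free partial derivatives of $f_i$ at the center of $Q$, and let $\tau=\operatorname{dist}(0,\operatorname{conv}\{X_i\})$.

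If $\tau>0$, there is a unit vector $w$ in the free coordinates with $X_i\cdot w\ge\tau$ for all $i$. Then $x+hw\in\Omega$ and $f_i(x+hw)\ge f_i(x)+h\tau-CRh^2$. Since (10) is impossible, $\tau\le CRh$.

Under the prior, the $X_i$ are independent Gaussian vectors with covariance $cI$. For $r\ge n$, Lemma 12 gives $\Pr(\tau\le CRh)\le C(Rh)^{r-n+1}$. There are at most $Ch^{-r}$ cells with $r$ free coordinates. For $r<n$ we have $r\le m$, and we count all of them. The number $N_j$ of cells meeting $U_j$ thus satisfies $\mathbb E[N_j1_G]\le CR^dh_j^{-m}$.

Level 1 costs $O(1)$ evaluations, and level $j+1$ costs at most $CN_jh_j^{-2\nu}$. The total cost $T$ therefore satisfies
$$\mathbb E[T1_G]\le CR^dh_J^{-2\nu-m}\le CR^d(R^2/\eta)^\kappa.$$
Markov's inequality, with failure probability $\delta/3$, completes the proof. ∎

## C. Proofs of the Lower Bounds

For Theorem 4 we have $d\ge n$ and $m=n-1$. Given the history of an adaptive algorithm, including its random choices, the objectives are independent GPs with the usual posterior covariances. We first bound these from below. For Matérn kernels we use bump functions, as in Scarlett et al. (2017).

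**Lemma 13.** *After evaluations at $x_1,\dots,x_T$, the posterior covariance of $\nabla f_i(x)$ is at least $s^2I$, where:*

- *for the squared exponential kernel, $s^2=c/(1+T)$;*
- *for the Matérn kernel, $s^2=ch^{2\nu-2}$, provided that $h\le1$ and at most $h^{-2\nu}$ evaluations lie within distance $h$ of $x$.*

*Proof.* Let $w$ be a unit vector. The posterior variance of $\partial_wf_i(x)$ equals $\|\partial_wk(x,\cdot)-\sum_tb_tk(x_t,\cdot)\|_k^2+\sigma^2\sum_tb_t^2$, where the $b_t$ are the regression weights. By Cauchy–Schwarz, for every nonzero $\psi$ in the RKHS this is at least
$$\frac{(\partial_w\psi(x))^2}{\|\psi\|_k^2+\sigma^{-2}\sum_t\psi(x_t)^2}.$$

For the squared exponential kernel take $\psi=\partial_wk(x,\cdot)$. Then $\partial_w\psi(x)=\|\psi\|_k^2=2/l^2$ and $|\psi|\le\|\psi\|_k$.

The Matérn RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Kanagawa et al., 2018). Fix a smooth $\chi$ supported in the unit ball, with $\chi(0)=1$. Take $\psi(x+hz)=h^\nu(w\cdot z)\chi(z)$. Scaling gives $\|\psi\|_k\le C$. Also $\sum_t\psi(x_t)^2\le C$ and $\partial_w\psi(x)=h^{\nu-1}$. ∎

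We next describe an event on which every good prediction contains many nearly critical designs. Let $\bar x$ be the center of $\Omega$, and let $r=1/(24n)$. For $\alpha\in\mathbb R^m$, put $\mathbf z(\alpha)=(\alpha,-\sum_j\alpha_j)\in\mathbb R^n$. Define
$$\mathbf f^0(x)=(2-|x-\bar x|^2)\mathbf 1+\mathbf z\big((x-\bar x)_{1,\dots,m}\big),$$
and let $\mathcal E$ be the event that $\|f_i-f_i^0\|_{C^2}\le r^2$ for all $i$.

This event has positive probability. The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS (van der Vaart & van Zanten, 2008, Lemma 5.1). On $\Omega$, the Matérn RKHS contains all polynomials, and the squared exponential RKHS contains all polynomials times $\exp(-|x|^2/l^2)$. Both families are dense in $C^2(\Omega)$.

Call $x$ *nearly critical* if $\operatorname{dist}(0,\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_n(x)\})\le C_2\sqrt\eta$, for a constant $C_2$ fixed below.

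**Lemma 14.** *There are a constant $C_2$ and a linear map $\Pi:\mathbb R^n\to\mathbb R^m$ such that the following hold on $\mathcal E$, for small $\eta$ and $\zeta\le\eta$.*

1. *$M(\eta/2)\le C\eta^{-m}$.*
2. *If $L(\mathbf f;S)\le\eta$, then the balls of radius $C\eta$ around the points $\Pi\mathbf f(x)$, for nearly critical $x\in S$, cover volume at least $c$.*

*Proof.* On $\mathcal E$, the values and Lipschitz constants of the objectives are bounded by a constant $C$.

For part 1 we use the grid construction of Papadimitriou & Yannakakis (2000). For each point $y$ of a grid of mesh $c\eta$ in $[0,C]^m$, consider the designs with $(f_1,\dots,f_m)\succeq y$. If there are any, select one that maximizes $f_n$. By Lemma 7, the selected set has error at most $\eta/2$ when $c$ is small.

For part 2, let $\mathcal A=\{\alpha\in\mathbb R^m:|\alpha|\le r\}$. For $\alpha\in\mathcal A$ put
$$H(\alpha)=\max_{x\in\Omega}\min_i\big(f_i(x)-z_i(\alpha)\big),\qquad\mathbf Y(\alpha)=\mathbf z(\alpha)+H(\alpha)\mathbf 1.$$
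Testing $x=\bar x+(\alpha,0)$ gives $H\ge2-2r^2$. Bounding the minimum by the average gives $H\le2+r^2$. In particular $\mathbf Y(\alpha)\succeq\mathbf 1$. Define $\Pi$ by $\Pi(\mathbf z(\alpha)+s\mathbf 1)=\alpha$ for all $\alpha\in\mathbb R^m$ and $s\in\mathbb R$.

*Supporting weights.* The $f_i$ are concave on $\mathcal E$. By the minimax theorem, there is a probability vector $\lambda$, depending on $\alpha$, with
$$F(x):=\lambda\cdot\mathbf f(x)\le\lambda\cdot\mathbf Y(\alpha)\quad\text{for all }x\in\Omega.\tag{11}$$
Let $b=(\lambda_j-\lambda_n)_{j\le m}$, so that $\lambda\cdot\mathbf z(\alpha')=b\cdot\alpha'$. If $b\ne0$, testing (11) at $\bar x+(2rb/|b|,0)$ gives
$$2-5r^2+2r|b|\le2+r^2+r|b|.$$
Hence $|b|\le6r$, and every $\lambda_i\ge1/n-12r=1/(2n)$.

The function $F$ is 1-strongly concave, has a 3-Lipschitz gradient, and satisfies $|\nabla F(\bar x)|\le7r$. Its maximizer $x_F$ therefore lies within $14r<1/2$ of $\bar x$, so $\nabla F(x_F)=0$.

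*Covering.* For $0<\tau\le1$, say that $x$ *covers* $\alpha$ if $\mathbf f(x)\succeq\mathbf Y(\alpha)-\tau\mathbf 1$. In that case the vector $\mathbf f(x)-\mathbf Y(\alpha)+\tau\mathbf 1$ is nonnegative, and by (11) its $\lambda$-average is at most $\tau$. Its entries are thus at most $2n\tau$, so
$$|\Pi\mathbf f(x)-\alpha|\le C\tau.$$
Also $F(x)\ge\max F-\tau$. This gives $|x-x_F|\le\sqrt{2\tau}$, and hence
$$|\nabla F(x)|\le5\sqrt\tau.$$

Suppose no design in $S$ covers $\alpha$. Then the points $\mathbf Y(\alpha)-s\mathbf 1$, for $0\le s\le\tau$, are counted in $V(\mathbf f;\Omega)$ but not in $V(\mathbf f;S)$. The map $(\alpha,s)\mapsto\mathbf z(\alpha)+s\mathbf 1$ has determinant $\pm n$. Using Lemma 7 to compare $\Omega$ with $E$, we obtain
$$\tau\operatorname{vol}\{\alpha\in\mathcal A\text{ not covered}\}\le V(\mathbf f;\Omega)-V(\mathbf f;S)\le C\zeta+\eta\le C\eta.$$
Choose $\tau=C'\eta$, with $C'$ so large that at least half of $\mathcal A$ is covered. Put $C_2=5\sqrt{C'}$. Every covering design is then nearly critical, and part 2 follows. ∎

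**Proof of Theorem 4.** Let $\mathcal S$ be the event that $L(\mathbf f;\hat P)\le\eta$ and $|\hat P|\le K\eta^{-m}$. We show that $\Pr(\mathcal E\cap\mathcal S)\le\Pr(\mathcal E)/2$. By part 1 of Lemma 14, this proves both assertions with $\delta_0=\Pr(\mathcal E)/2$. We may assume that $|\hat P|\le K\eta^{-m}$ always holds, by replacing larger outputs with the empty set. Let $T$ be the budget.

Consider first the Matérn kernel. Choose a dyadic $h$ with $K'\sqrt\eta\le h^{\nu-1}\le2^{\nu-1}K'\sqrt\eta$, where $K'$ is a large constant. For small $\eta$ we have $\eta\le h\le1$. Partition $\Omega$ into cells of side $h$. Call a cell *heavy* if more than $h^{-2\nu}$ evaluations lie within distance $h$ of it. There are at most $CTh^{2\nu}$ heavy cells.

Let $N$ count the nearly critical designs of $\hat P$ outside heavy cells. The output and the heavy cells are determined by the history. Conditioning on the history and applying Lemmas 12 and 13, with $d-n+1\ge1$, gives
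$$\mathbb EN\le K\eta^{-m}\cdot\frac{C\sqrt\eta}{h^{\nu-1}}\le\frac{CK}{K'}\eta^{-m}.$$

On $\mathcal E$, the balls of Lemma 14 that come from one cell all lie in a ball of radius $Ch$. On $\mathcal E\cap\mathcal S$ we therefore have
$$c\le CTh^{2\nu+m}+CN\eta^m.$$
If $T\le c'h^{-2\nu-m}$ for a small constant $c'$, this forces $N\ge c''\eta^{-m}$. By Markov's inequality, $\Pr(\mathcal E\cap\mathcal S)\le CK/K'$, which is at most $\Pr(\mathcal E)/2$ for large $K'$. Finally, $h^{-2\nu-m}$ is of order $\eta^{-\kappa}$.

For the squared exponential kernel, let $N$ count all nearly critical designs of $\hat P$. Lemmas 12 and 13 give $\mathbb EN\le CK\eta^{-m}\sqrt{\eta(1+T)}$. On $\mathcal E\cap\mathcal S$, Lemma 14 gives $N\ge c\eta^{-m}$. Hence $\Pr(\mathcal E\cap\mathcal S)\le CK\sqrt{\eta(1+T)}$. This is at most $\Pr(\mathcal E)/2$ when $\eta$ and $\eta T$ are small enough. ∎

**Proof of Proposition 5.** The variables $s_i=(f_i(x)+f_i(x'))/2$ and $X_i=f_i(x)-f_i(x')$ are all independent, with variances $1-\Delta^2/4$ and $\Delta^2$. Give an algorithm with budget $T$ all the $s_i$, the values $X_2,\dots,X_n$, and $T$ evaluations of each design. The posterior of $X_1$ is then $N(\hat X,\omega^2)$, where $\omega^{-2}=\Delta^{-2}+T/(2\sigma^2)$.

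The variable $\hat X$ is centered Gaussian with variance at most $\Delta^2$. It is independent of the $s_i$ and of $X_2,\dots,X_n$. So with probability at least $c\omega/\Delta$, all $s_i\ge2$, all of $X_2,\dots,X_n$ lie in $[\Delta/2,\Delta]$, and $|\hat X|\le\omega$. Given such data, each of the following cases has posterior probability at least $c$.

- If $X_1\in[0,\omega]$, then $x$ dominates $x'$. An accurate set has at most one element.
- If $X_1\in[-\omega,-\omega/2]$, then all objective values exceed 1, and omitting either design loses volume at least $\omega/2$. When $\omega>2\eta$, an accurate set has two elements.

Thus either $\omega\le2\eta$, or the failure probability is at least $c\omega/\Delta$. It follows that $\omega\le\max\{2\eta,C\delta\Delta\}$, which is at most $\Delta/2$ under the hypotheses. Hence $T/(2\sigma^2)\ge\frac34\omega^{-2}$, and the claim follows. ∎
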